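# A Scaling Proof of the Asymptotic Improvement on Singular Value Shrinkage Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matsuda and Komaki (2017) stated that multiplying the singular value shrinkage prior for an $n\times m$ normal mean matrix ($n>m+1$) by $\|M\|^{-\gamma}$ gives an asymptotic improvement in estimation and prediction when $0<\gamma<2(m^2+m-2)$. We give a short, self-contained proof based on scaling. It needs neither derivatives of determinants nor information geometry. A posterior for the product prior exists only when $\gamma<m^2+m$, and we prove the statement for all these $\gamma$. For the factor $(\eta+\|M\|^2)^{-\gamma/2}$ with any $\eta>0$, the same proof gives the whole stated range. A supplementary argument covers rank-deficient means, which the earlier calculations do not reach, so the improvement holds at every $M$.

## 1 Introduction

Let $Y$ be an $n\times m$ matrix with independent entries $Y_{ij}\sim \mathrm N(M_{ij},1/N)$, where $\ell=n-m-1>0$. We study two problems as $N\to\infty$. One is to estimate $M$ under squared Frobenius loss. The other is to predict an independent matrix $\widetilde Y$, with entries $\widetilde Y_{ij}\sim\mathrm N(M_{ij},1)$, under Kullback–Leibler loss. The Frobenius norm and inner product are written $\|\cdot\|$ and $x\cdot y$.

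Efron and Morris (1972) introduced an estimator that shrinks the singular values of $Y$, and Efron and Morris (1976) improved it by a further scalar shrinkage. A Bayesian counterpart of the first estimator is given by the prior
$$\pi_{\rm SVS}(M)=\det(M^\top M)^{-\ell/2}$$
of Matsuda and Komaki (2015). The main theorem of Matsuda and Komaki (2017, Theorem 1) is the counterpart of the second. It states that $\pi_{\rm SVS}(M)\|M\|^{-\gamma}$ asymptotically dominates $\pi_{\rm SVS}$ in both problems if $0<\gamma<2(m^2+m-2)$. Their proof differentiates the priors entry by entry and, for prediction, relies on the information-geometric risk expansion of Komaki (2006). The later version by Matsuda, Komaki and Strawderman (2023), which is the closest work known to us, follows the same route.

Our proof uses only the behavior of $\pi_{\rm SVS}$ under scaling. This prior is homogeneous of degree $a-nm$, where
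$$a=m^2+m .$$
Euler's identity then gives the limiting risk difference in one line, and shows that the bound on $\gamma$ is the James–Stein bound $2(a-2)$ in dimension $a$. Scaling also controls the remainder, which is not estimated in the 2017 report. Prediction follows from estimation by an exact identity of George, Liang and Xu (2006) and Brown, George and Xu (2008), whose short proof we include.

Two points about the statement need care. First, for $\gamma\ge a$ the product prior is not integrable at the origin. There is then no posterior, and this part of the printed range cannot hold literally. Matsuda, Komaki and Strawderman (2023) accordingly assume $\gamma<a$. We treat the family
$$\pi_{\gamma,\eta}(M)=\pi_{\rm SVS}(M)\,(\eta+\|M\|^2)^{-\gamma/2},\qquad \eta\ge0. \tag{1}$$
The case $\eta=0$ is the original prior, and any $\eta>0$ restores the whole range of $\gamma$. Second, both earlier calculations invert $M^\top M$, so they apply only when $M$ has full rank. We also prove dominance at lower rank, where the limit has an extra negative term.

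Section 2 treats general priors. Section 3.1 states the theorem and proves it at full rank, and these two parts replace the earlier proof. Section 3.2 supplies the rank-deficient case. Sections 3.3 and 4 derive the companion results on column-wise shrinkage and block-wise Stein priors at points where those priors are smooth.

## 2 Limits of risk

Let $Y\sim\mathrm N_d(\theta,vI_d)$ with $0<v\le1$, and let $\varphi_v$ be the density of $\mathrm N_d(0,vI_d)$. Call a prior $\pi:\mathbb R^d\to(0,\infty]$ *decreasing* if it is locally integrable and $\pi(\lambda t)\le\pi(t)$ for all $t$ and all $\lambda\ge1$. Its mass on the centered ball of radius $\lambda\geq 1$ is then $O(\lambda^d)$, so
$$\int\pi(t)(1+\|t\|)^{-d-1}\,dt<\infty. \tag{2}$$
Hence the marginal $f_v=\varphi_v*\pi$ is finite and can be differentiated under the integral. We write $\Theta$ for a draw from the posterior given $Y$, and put
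$$\mathcal Sf=2\frac{\Delta f}{f}-\frac{\|\nabla f\|^2}{f^2}=2\Delta\log f+\|\nabla\log f\|^2 .$$

### 2.1 Estimation

Let $R_v(\theta,\pi)$ be the quadratic risk of the generalized Bayes estimator $\mathrm E[\Theta\mid Y]=Y+v\nabla\log f_v(Y)$. The identity in (3) below is due to Stein (1974).

**Lemma 1.** *For a decreasing prior $\pi$,*
$$R_v(\theta,\pi)=dv+v^2\,\mathrm E[\mathcal Sf_v(Y)],\qquad v^2|\mathcal Sf_v(y)|\le2\|y\|^2+2dv. \tag{3}$$
*If $\pi$ is also $C^2$ near $\theta$, then $v^{-2}\{R_v(\theta,\pi)-dv\}\to\mathcal S\pi(\theta)$ as $v\to0$.*

*Proof.* The function
$$\lambda\mapsto\int\pi(t/\lambda)\varphi_v(y-t)\,dt=\lambda^d\int\pi(t)\varphi_v(y-\lambda t)\,dt \tag{4}$$
is nondecreasing. Differentiating at $\lambda=1$ gives $\mathrm E[\Theta\cdot(\Theta-y)\mid y]\le dv$. Since $\|\Theta-y\|^2\le\|y\|^2+2\Theta\cdot(\Theta-y)$, it follows that
$$\mathrm E[\|\Theta-y\|^2\mid y]\le\|y\|^2+2dv. \tag{5}$$
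Now $v\nabla f_v/f_v=\mathrm E[\Theta-y\mid y]$ and $v^2\Delta f_v/f_v=\mathrm E[\|\Theta-y\|^2\mid y]-dv$. Thus (5) gives the bound in (3). It also justifies Gaussian integration by parts in the cross term of $\mathrm E\|Y-\theta+v\nabla\log f_v(Y)\|^2$, which gives the identity.

For the limit, take a small ball $U$ centered at $\theta$. Write $\pi=\chi\pi+(1-\chi)\pi$, where $\chi$ is a smooth cutoff that equals $1$ near $\overline U$ and has compact support in the region where $\pi$ is $C^2$. On $U$, the function $\varphi_v*(\chi\pi)$ converges to $\pi$ uniformly with two derivatives. By (2), the other convolution and its first two derivatives are $O(e^{-c/v})$ there, for some $c>0$. So $\mathcal Sf_v\to\mathcal S\pi$ uniformly on $U$. The event $Y\notin U$ has exponentially small probability, and its contribution vanishes by the bound in (3). $\square$

### 2.2 Prediction

Take $v=1/N$. Let $K_N(\theta,\pi)$ be the Kullback–Leibler risk of the Bayesian predictive density for an independent $\widetilde Y\sim\mathrm N_d(\theta,I_d)$. The next lemma is Theorem 1 of Brown, George and Xu (2008), and the argument is that of George, Liang and Xu (2006).

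**Lemma 2.** *For a decreasing prior $\pi$,*
$$K_N(\theta,\pi)=\frac12\int_{1/(N+1)}^{1/N}v^{-2}R_v(\theta,\pi)\,dv .$$

*Proof.* Put $W=(NY+\widetilde Y)/(N+1)$. For every $t$,
$$\varphi_1(\widetilde Y-t)\,\varphi_{1/N}(Y-t)=\varphi_{1/(N+1)}(W-t)\,\varphi_{1+1/N}(\widetilde Y-Y).$$
Use this once at $t=\theta$ and once integrated against $\pi$. The result is $K_N=H(1/N)-H(1/(N+1))$, where
$$H(v)=\tfrac d2\log v+\mathrm E\log f_v(\theta+\sqrt v Z),\qquad Z\sim\mathrm N_d(0,I_d).$$
By (5) we may differentiate under the expectation. The heat equation $\partial_vf_v=\Delta f_v/2$, Gaussian integration by parts and (3) give
$$2H'(v)=\frac dv+\mathrm E\Big[\frac{\Delta f_v}{f_v}+\Delta\log f_v\Big]=v^{-2}R_v(\theta,\pi). \qquad\square$$

## 3 Dominating singular value shrinkage priors

### 3.1 Scalar shrinkage

For a standard normal $n\times m$ matrix $Z$, Bartlett's decomposition writes $\det(Z^\top Z)$ as a product of independent $\chi^2$ variables with $n,\dots,n-m+1$ degrees of freedom (see Gupta and Nagar, 2000). All of these exceed $\ell$, so $\mathrm E\,\pi_{\rm SVS}(Z)<\infty$ and $\pi_{\rm SVS}$ is locally integrable. In polar coordinates $M=\rho u$, it therefore has the form $\rho^{a-1}d\rho\,\mu(du)$ with $\mu$ finite. Consequently, for $\gamma\ge0$, the prior (1) is decreasing if $\eta>0$ or $\gamma<a$. Otherwise its marginal is infinite everywhere. The threshold $a$ was found in this way by Matsuda, Komaki and Strawderman (2023, Lemma 3.1).

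**Theorem 1.** *Let $0<\gamma<2(m^2+m-2)$ and $\eta\ge0$. Assume that the posterior under $\pi_{\gamma,\eta}$ exists, that is, $\eta>0$ or $\gamma<m^2+m$. For every $M$ there is $\Lambda(M)\in[-\infty,0)$ such that*

*(i) $v^{-2}\{R_v(M,\pi_{\gamma,\eta})-R_v(M,\pi_{\rm SVS})\}\to\Lambda(M)$ as $v=1/N\to0$;*

*(ii) $N^2\{K_N(M,\pi_{\gamma,\eta})-K_N(M,\pi_{\rm SVS})\}\to\Lambda(M)/2$ as $N\to\infty$.*

*Here $N$ may be real. If $M$ has full rank, then $\Lambda(M)=L_a(M)$, where*
$$L_b(M)=\gamma\,\frac{\{\gamma-2(b-2)\}\|M\|^2-2b\eta}{(\eta+\|M\|^2)^2}.$$

*Proof.* Part (ii) follows from (i) and Lemma 2, because the interval of integration has length $1/\{N(N+1)\}$.

For (i), let $\pi$ be any function on $\mathbb R^d$ that is homogeneous of degree $b-d$, and is positive and $C^2$ near $\theta\neq0$. Put $s=\eta+\|\theta\|^2$ and $w=s^{-\gamma/2}$, so that $\nabla\log w=-\gamma\theta/s$. Euler's identity says $\theta\cdot\nabla\log\pi=b-d$. Hence
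$$\mathcal S(\pi w)-\mathcal S\pi=-2\gamma\Big(\frac ds-\frac{2\|\theta\|^2}{s^2}\Big)+\frac{\gamma^2\|\theta\|^2}{s^2}-\frac{2\gamma(b-d)}{s}=L_b(\theta). \tag{6}$$
If $M$ has full rank, apply Lemma 1 and (6) with $\pi=\pi_{\rm SVS}$ and $b=a$. The limit is $L_a(M)$, which is negative because $0<\gamma<2(a-2)$. Proposition 1 below gives (i) at the remaining $M$. $\square$

For $\eta=0$ and full rank, the limit is $\gamma\{\gamma-2(m^2+m-2)\}/\|M\|^2$. It is smallest at $\gamma=m^2+m-2$, the constant of Efron and Morris (1976).

### 3.2 Rank-deficient means

At a rank-deficient mean the prior is infinite, so the limit in Lemma 1 is not directly available. We apply scaling separately to the null columns and to the others.

**Proposition 1.** *Let $\gamma$ and $\eta$ be as in Theorem 1. Let $M$ have rank $r<m$, and put $s=\eta+\|M\|^2$. If $s=0$, the difference of quadratic risks is exactly $-\gamma v$, so $\Lambda(M)=-\infty$. If $s>0$, then (i) holds with*
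$$\Lambda(M)=L_a(M)-\gamma\kappa/s$$
*for some $\kappa>0$ that does not depend on $\gamma$ or $\eta$.*

*Proof.* The priors are invariant under right multiplication by orthogonal matrices. So assume $M=(M_1,0)$, where $M_1$ has $r$ independent columns. Split all matrices into their first $r$ and last $q=m-r$ columns, and split the risk as $R^{(1)}+R^{(2)}$. Put $a_1=(m+1)r$ and $a_2=(m+1)q$. We compute under $\pi_{\gamma,\eta}$, allowing $\gamma=0$ so as to include $\pi_{\rm SVS}$.

*Step 1: the null columns.* Let $\delta_2=\mathrm E[\Theta_2\mid Y]$. The divergence of $v\delta_2$ in $Y_2$ is the total posterior variance of $\Theta_2$. Since $Y_2$ has mean zero, Gaussian integration by parts gives
$$\mathrm E[Y_2\cdot\delta_2]=\mathrm E\|\Theta_2\|^2-\mathrm E\|\delta_2\|^2. \tag{7}$$
Thus $R^{(2)}=\mathrm E\|\delta_2\|^2=\mathrm E[\Theta_2\cdot(\Theta_2-Y_2)]$. Now scale only the last $q$ columns in (4), so that $\lambda^d$ becomes $\lambda^{nq}$. Use $\pi_{\rm SVS}(t_1,t_2/\lambda)=\lambda^{\ell q}\pi_{\rm SVS}(t_1,t_2)$ and differentiate both sides at $\lambda=1$. This yields
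$$R^{(2)}=a_2v-\gamma v\,\mathrm E\frac{\|\Theta_2\|^2}{\eta+\|\Theta\|^2}. \tag{8}$$
If $s=0$, then $\Theta_2=\Theta$ and the risk is $(a-\gamma)v$, as claimed. From now on $s>0$.

*Step 2: the constant $\kappa$.* Let $P$ be the projection onto the orthogonal complement of the columns of $M_1$. For $x\in\mathbb R^{n\times q}$, the Schur complement formula and a Gaussian integral give
$$h(x):=\pi_{\rm SVS}(M_1,x)\propto\det(x^\top Px)^{-\ell/2}\propto\int_{\mathbb R^{q\times\ell}}e^{-\|PxB\|^2/2}\,dB .$$
(For a related Gaussian mixture, see Matsuda and Komaki, 2015.) The function $h$ is homogeneous of degree $-\ell q$, and it is locally integrable by Bartlett's decomposition.

The matrix $Z=Y_2/\sqrt v$ is standard normal. Given $Z=z$, let $X$ have density proportional to $\varphi_1(z-x)h(x)$, and let $\xi=\mathrm E[X\mid Z]$. Step 1, applied to the prior $h$ with unit variance, gives $\mathrm E\|\xi\|^2=a_2$ and
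$$\kappa:=\mathrm E\|X\|^2-2a_2=\mathrm E[Z\cdot\xi-\|\xi\|^2].$$
Given $z$ and the mixing variable $B$, the posterior mean is $T_Bz$, for a symmetric operator with $0\prec T_B\preceq I$. Averaging over the posterior of $B$ gives $\xi=Tz$ with $0\prec T\preceq I$. Therefore
$$z\cdot\xi-\|\xi\|^2=z\cdot T(I-T)z\ge0,$$
with equality only if $\xi=z$. As $\mathrm E\|\xi\|^2=a_2<nq=\mathrm E\|Z\|^2$, we get $\kappa>0$.

*Step 3: conditioning on $Z$.* Substitute $\Theta_2=\sqrt v\,x$. Given $Z=z$, the law of $\Theta_1$ is the posterior from the data $Y_1$ and the prior
$$p_{v,z}(t)=\int\varphi_1(z-x)\,\pi_{\rm SVS}(t,x)\,(\eta+\|t\|^2+v\|x\|^2)^{-\gamma/2}\,dx ,$$
which is decreasing. Define $\tilde p_{v,z}$ by inserting the factor $\|x\|^2/(\eta+\|t\|^2+v\|x\|^2)$ in this integral. The equalities below follow from (3) and Bayes' formula, and the limits as $v\to0$ are justified in Step 4:
$$\frac{R^{(1)}-nrv}{v^2}=\mathrm E[\mathcal S(\varphi_v*p_{v,Z})(Y_1)]\to\mathrm E[\mathcal Sp_{0,Z}(M_1)], \tag{9}$$
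$$\frac1v\,\mathrm E\frac{\|\Theta_2\|^2}{\eta+\|\Theta\|^2}=\mathrm E\frac{(\varphi_v*\tilde p_{v,Z})(Y_1)}{(\varphi_v*p_{v,Z})(Y_1)}\to\mathrm E\frac{\tilde p_{0,Z}(M_1)}{p_{0,Z}(M_1)}=\frac{2a_2+\kappa}{s}. \tag{10}$$
The function $p_{0,z}(t)$ is $(\eta+\|t\|^2)^{-\gamma/2}$ times its value for $\gamma=0$, and the latter is homogeneous of degree $-\ell r=a_1-nr$. By (6), the limit in (9) exceeds its value for $\gamma=0$ by $L_{a_1}(M)$. Together with (8) and (10), this gives
$$\Lambda(M)=L_{a_1}(M)-\gamma(2a_2+\kappa)/s=L_a(M)-\gamma\kappa/s.$$
If $r=0$, then $t$, the convolutions and (9) are absent, and $L_{a_1}(M)=0$.

*Step 4: the limits.* Call a quantity *moderate* if it is bounded by $C(1+\|z\|)^C$, with $C$ independent of $v$ and $z$.

On a small closed ball $V$ centered at $M_1$, the Gram–Schmidt process gives $t=O(t)M_1A(t)$. Here $O(t)$ is orthogonal, $A(t)$ is invertible, and both are smooth. Changing $x$ to $O(t)x$ gives
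$$p_{v,z}(t)=|\det A(t)|^{-\ell}\int\varphi_1(O(t)^\top z-x)\,(\eta+\|t\|^2+v\|x\|^2)^{-\gamma/2}h(x)\,dx ,$$
and likewise for $\tilde p_{v,z}$. The singular factor $h$ no longer involves $t$. For every $j$, each derivative of $\varphi_1$ at $O(t)^\top z-x$ is $O((1+\|z\|)^j(1+\|x\|)^{-j})$. By (2) for $h$, the functions $p_{v,z}$ and $\tilde p_{v,z}$ and their first two $t$-derivatives are therefore moderate and jointly continuous on $(v,t)\in[0,1]\times V$. The function $1/p_{v,z}$ is also moderate there. To see this, restrict the integral to $\|x-O(t)^\top z\|\le1$ and use $h(x)\ge c\|x\|^{-\ell q}$.

For all $t$ we have $v\tilde p_{v,z}\le p_{v,z}\le v^{-\gamma/2}p_{1,z}$. Also, $\int p_{1,z}(t)(1+\|t\|)^{-nm-1}dt$ is moderate, by the same Gaussian bound and (2) for $\pi_{\gamma,\eta}$.

Now use the cutoff from the proof of Lemma 1, supported in $V$. For $Y_1\in U$, the parts carrying $1-\chi$ contribute at most $e^{-c/v}$ times a moderate quantity. Hence the integrands in (9) and (10) are moderate on $\{Y_1\in U\}$, and for fixed $z$ they converge to the stated values as $v\to0$ and $Y_1\to M_1$. Dominated convergence applies to this part. On the exponentially unlikely event $\{Y_1\notin U\}$, the integrands are bounded by $v^{-2}(2\|Y_1\|^2+2nrv)$ and $1/v$ respectively, so this event contributes nothing in the limit. $\square$

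Theorem 3.1 of Matsuda, Komaki and Strawderman (2023) gives $L_a(M)$, with $\eta=0$, as the limit for every $M$. Proposition 1 shows that this formula requires full rank. Their conclusion of dominance is unaffected, since the true limit is smaller.

### 3.3 Column-wise shrinkage

The same calculation gives Theorem 2 of Matsuda and Komaki (2017) at full-rank means. Write $M_{\cdot j}$ for the $j$-th column of $M$.

**Theorem 2.** *Let $0<\gamma_j<2m-2$ for all $j$, and let $\eta\ge0$. If $\eta=0$, assume also that $\gamma_j<m+1$ for all $j$. At every full-rank $M$, the prior $\pi_{\rm SVS}(M)\prod_j(\eta+\|M_{\cdot j}\|^2)^{-\gamma_j/2}$ asymptotically dominates $\pi_{\rm SVS}$ in estimation and prediction.*

*Proof.* In each column, $\pi_{\rm SVS}$ is homogeneous of degree $(m+1)-n$. Polar coordinates in each column show that the new prior is locally integrable, and so it is decreasing. The operator $\mathcal S$ is a sum over columns. By Lemma 1 and (6), the limit in estimation is $\sum_jL_{m+1}(M_{\cdot j})<0$, with $\gamma=\gamma_j$ in the $j$-th term. Lemma 2 gives the result for prediction. $\square$

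## 4 Dominating block-wise Stein priors

Split $\theta\in\mathbb R^d$ into blocks $\theta^{(k)}$ of dimensions $d_k$, and let
$$\pi_{\rm BS}(\theta)=\prod_k\|\theta^{(k)}\|^{-(d_k-2)_+},\qquad b=\sum_k\min(d_k,2).$$
Brown and Zhao (2009) conjectured that a Stein-type factor improves this prior. Theorem 3 of Matsuda and Komaki (2017) is an asymptotic form of that conjecture, which we recover away from the singularities.

**Theorem 3.** *Let $0<\gamma<2(b-2)$ and $\eta\ge0$. If $\eta=0$, assume also that $\gamma<b$. At every $\theta$ whose blocks are all nonzero, the prior $\pi_{\rm BS}(\theta)(\eta+\|\theta\|^2)^{-\gamma/2}$ asymptotically dominates $\pi_{\rm BS}$ in estimation and prediction.*

*Proof.* The prior $\pi_{\rm BS}$ is locally integrable and homogeneous of degree $b-d$, so both priors are decreasing. By Lemma 1 and (6), the limit in estimation is $L_b(\theta)<0$. Lemma 2 gives the result for prediction. $\square$
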